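\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}

\newcommand{\sn}{\blacktriangle}
\newcommand{\bd}{\Box^{+}}
\newcommand{\dd}{\Diamond^{+}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ML}{\mathcal{L}(\Box)}
\newcommand{\SNCL}{\mathcal{L}(\sn)}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\KM}{\mathbf{KM}}
\newcommand{\Grz}{\mathbf{Grz}^{\sn}}
\newcommand{\Top}{\mathit{Top}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Adding Necessity to a Logic of Strong Noncontingency Can Destroy Decidability and Completeness}
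\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decidability and Kripke completeness pass from a normal modal logic to its fragment in the language of strong noncontingency. We show that they need not pass back. We construct a finitely axiomatized, decidable logic of strong noncontingency with the finite model property, whose axioms yield undecidable and Kripke incomplete logics when added to $\mathbf K$, $\mathbf{K4}$ or $\GL$. The modal formulas valid on its frames are not recursively enumerable. We then construct a second decidable logic with the finite model property, given by infinitely many axioms, such that \emph{every} normal extension of $\GL$ with this fragment is undecidable, and every recursively enumerable one is Kripke incomplete. It follows that there is a decidable superintuitionistic logic which is not the fragment of any decidable extension of the Kuznetsov--Muravitsky logic $\KM$.
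\end{abstract}

\section{Introduction}

On Hintikka's analysis \cite{Hintikka}, to know whether $\phi$ is to know $\phi$ if it is true, and to know $\neg\phi$ if it is false. Fan \cite{Fan} turned this analysis into a modality $\sn$, called \emph{strong noncontingency}, and compared it with necessity. The two are interdefinable on reflexive models. On arbitrary models $\sn$ is weaker, since it does not notice whether a world is accessible to itself. Fan axiomatized $\sn$ over several frame classes, and obtained the decidability of the minimal system from that of standard modal logic.

The last argument is general: the $\sn$-fragment of a normal modal logic inherits its decidability, its Kripke completeness and its finite model property. If $\sn$ is to serve in place of $\Box$, however, the converse direction matters more. Suppose that a logic of strong noncontingency has all these properties. Do they survive when necessity is put back? Call a normal modal logic a \emph{companion} of its $\sn$-fragment. We ask whether the least companion keeps the properties, and also whether at least some companion above the provability logic $\GL$ does.

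There are reasons to expect a positive answer. For the G\"odel translation, the least modal companion of a superintuitionistic logic inherits all three properties; the case of completeness is the Dummett--Lemmon conjecture, proved by Zakharyaschev (see \cite[Ch.~9]{CZ}). In the present setting, Shapirovsky \cite{Shapirovsky} proved that local tabularity does transfer back from the reflexive closures of a class of frames to the class itself.

We show that both answers are negative.
\begin{itemize}
\item There is a finitely axiomatized, decidable $\sn$-logic $\Lambda_1$ with the finite model property such that every normal logic between $\mathbf K\oplus\Lambda_1$ and $\GL\oplus\Lambda_1$ is an undecidable and Kripke incomplete companion of it. The $\Box$-logic of the frames defined by $\Lambda_1$ is not recursively enumerable (Theorems~\ref{thm.fmp} and~\ref{thm.min}).
\item There is a decidable $\sn$-logic $\Lambda_2$ with the finite model property, given by infinitely many axioms, whose companions above $\GL$ exist and are all undecidable. Those that are recursively enumerable are also Kripke incomplete (Theorem~\ref{thm.all}).
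\end{itemize}
Both logics extend Fan's transitive system, and indeed Grzegorczyk's logic. Hence the results carry over to intuitionistic provability logic. By a theorem of Kuznetsov, every superintuitionistic logic is the fragment of an extension of $\KM$ (see \cite{KM}). We find that this fails when both logics are required to be decidable (Corollary~\ref{cor.km}).

The idea is as follows. Our axioms require a computation to continue, but only from configurations seen by \emph{all} worlds of a certain chain. In the language of $\sn$ this requirement is harmless: the top world of the chain can be split in two, and a computation may break off where only the lower copy sees it. With $\Box$ one can say that the chain has a single world, and then the computation must go on.

Section~\ref{sec.lang} fixes the language and semantics. Section~\ref{sec.def} defines $\Lambda_1$ and describes its frames, and Section~\ref{sec.fmp} proves the finite model property. Sections~\ref{sec.min} and~\ref{sec.ext} treat the companions of $\Lambda_1$ and $\Lambda_2$. Section~\ref{sec.rel} discusses earlier work, and Section~\ref{sec.con} lists some open questions.

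\section{Language and Semantics}\label{sec.lang}

\begin{definition}[Languages]
$\ML$ is the standard modal language. $\SNCL$ is its sublanguage whose only modality is
$$\sn\phi:=(\phi\to\Box\phi)\land(\neg\phi\to\Box\neg\phi).$$
In $\SNCL$ we use the abbreviations
$$\bd\phi:=\phi\land\sn\phi,\qquad \dd\phi:=\neg\bd\neg\phi,$$
$$\lr{\chi}\phi:=\dd(\chi\land\phi),\qquad[\chi]\phi:=\bd(\chi\to\phi).$$
\end{definition}

Since $\bd\phi$ is equivalent to $\phi\land\Box\phi$, the operator $\bd$ is the box of the reflexive closure of the accessibility relation $R$. We write $\le$ for this closure. The truth of $\SNCL$-formulas depends on $R$ only through $\le$.

\begin{definition}[Logics and companions]
A \emph{$\sn$-logic} is a set of $\SNCL$-formulas that contains the tautologies and
$$\sn\top,\qquad \sn\neg p\leftrightarrow\sn p,\qquad \sn p\land\sn p'\to\sn(p\land p'),$$
and is closed under uniform substitution, modus ponens, and the rule from $\phi\to\psi$ to $\sn\phi\land\phi\to\sn\psi$. We write $\Lambda+\Gamma$ for the least $\sn$-logic containing $\Lambda\cup\Gamma$, and $\Lg\oplus\Gamma$ for the least normal modal logic containing $\Lg\cup\Gamma$. A normal modal logic $\Lg$ is a \emph{companion} of $\Lambda$ if $\Lg\cap\SNCL=\Lambda$.
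\end{definition}

Fan \cite{Fan} proved that the least $\sn$-logic $\mathbf K^\sn$ consists of the valid $\SNCL$-formulas, and that $\mathbf{K4}^\sn=\mathbf K^\sn+(\sn p\to\sn\sn p)$ consists of those valid on transitive frames. So every $\sn$-logic contains $\sn p\leftrightarrow\bd p\lor\bd\neg p$ and the axioms of $\mathbf{KT}$ for $\bd$. It is closed under necessitation for $\bd$, as one sees by applying the rule to $\top\to\phi$. Thus $\sn$-logics are the normal extensions of $\mathbf{KT}$ in another notation. We put
$$\Grz:=\mathbf{K4}^\sn+\big(\bd(\bd(p\to\bd p)\to p)\to p\big).$$
As usual, $\GL=\mathbf K\oplus(\Box(\Box p\to p)\to\Box p)$. Note that $\Lg\cap\SNCL$ is always a $\sn$-logic. Hence $\mathbf K\oplus\Lambda=\mathbf K\oplus\Gamma$ whenever $\Lambda=\mathbf K^\sn+\Gamma$.

Since incomplete logics will occur, we need general frames $\lr{S,R,\A}$, where $\A$ is the family of admissible sets; see \cite[Ch.~8]{CZ}. In a Kripke frame every set is admissible. In a descriptive frame the admissible sets are the clopen sets of a Stone topology, so a finite descriptive frame is a Kripke frame.

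\begin{definition}[Cones]
A \emph{cone} is a general frame in which $\le$ is transitive, with a \emph{root} $r$ such that $r\le x$ for all $x$. It is \emph{standard} if it is a Kripke frame or a descriptive frame. If $x\le z$, we say that $x$ \emph{sees} $z$, and that $z$ is \emph{above} $x$. A \emph{cluster} is a maximal set of points that all see each other. A point is \emph{final} if it sees no other point. A point $z\in A$ is a \emph{last point} of $A$ if no other point above $z$ sees a point of $A$.
\end{definition}

A last point is alone in its cluster. We use the following known facts; see \cite[Chs.~3, 5, 8 and Sect.~10.3]{CZ} and, for items 3 and 4, \cite[Ch.~3]{Esakia}.

\begin{fact}\label{fact}\
\begin{enumerate}
\item If a $\sn$-logic or a normal modal logic contains $\Grz$, then every formula consistent with it is satisfiable at the root of a descriptive cone validating it.
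\item A Kripke frame validates $\Grz$ iff $\le$ is a partial order without infinite ascending chains. $\GL$ is the logic of finite strict partial orders, so $\Grz\subseteq\GL$.
\item In a standard cone validating $\Grz$, a point that sees a point of an admissible set $A$ sees a last point of $A$. In particular, every point sees a final point.
\item In a descriptive cone, the points above a given point form a closed set. Every point of a closed set $U$ is above some $a\in U$ that is minimal in $U$ up to clusters.
\item \emph{(Esakia's lemma.)} Let $\beta$ be built by $\land,\lor,\bd,\dd$ from variables $\bar p$ and from formulas not containing them. In a descriptive cone, assign closed sets to $\bar p$ and admissible sets to the other variables. Then $\beta$ is true at a point iff it is true there whenever the values of $\bar p$ are enlarged to admissible sets.
\end{enumerate}
\end{fact}

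\section{Frame definability}\label{sec.def}

\subsection{Kinds of points}

Variable-free $\SNCL$-formulas cannot tell points apart. To obtain something like constants, we classify points by counting final points.

\begin{definition}[Kinds]
The \emph{kind} of a point is the number of final points that it sees. Fix variables $m_1,\dots,m_{25}$, and put
$$\mu_i:=\bd\Big(m_i\land\bigwedge_{j\ne i}\neg m_j\Big),\qquad \Top:=\bigwedge_i\dd\mu_i,$$
$$\s K_n:=\bigvee_{G\subseteq\{1,\dots,25\},\ |G|=n}\Big(\bigwedge_{i\in G}\dd\mu_i\land\bigwedge_{i\notin G}\neg\dd\mu_i\Big).$$
\end{definition}

Kinds do not increase along $\le$.

\begin{lemma}\label{lem.kinds}
Let $\F$ be a cone in which every point sees a final point.
\begin{enumerate}
\item Suppose $\F$ has at most $25$ final points. If a valuation makes $\Top$ true at $x$, then $x$ has kind $25$, each $\s K_n$ is true exactly at the points of kind $n$, and $\dd\bigvee_i m_i$ is true everywhere.
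\item Suppose $\F$ is standard and validates $\Top\to\bd\dd\bigvee_i m_i$. Then it has at most $25$ final points. If it has exactly $25$, some valuation makes $\Top$ true at the root.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, the truth sets of the $\mu_i$ are nonempty, pairwise disjoint and upward closed. So each contains exactly one final point $o_i$, and there are no other final points. Hence $\dd\mu_i$ is true at $z$ iff $z\le o_i$, and the claims follow.

For item 2, finitely many points of a standard cone can be separated by pairwise disjoint admissible sets. Separating $25$ final points by the values of the $m_i$ makes $\Top$ true at the root. A twenty-sixth final point could be kept outside all these values, which would refute the given formula.
\end{proof}

We name the kinds after their intended roles. An \emph{$X$-point} is a point whose kind is one of those described by $X$.
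\[
\begin{array}{|l|l|l|}
\hline
\text{Kinds}&\text{Formulas}&\text{Points}\\
\hline
2,3,4,5&\s L:=\s K_2\lor\s K_3\lor\s K_4\lor\s K_5&\text{rungs}\\
6&\s N:=\s K_6&\text{numbers}\\
7,\dots,17&\s I_0,\s I_1,\s I_2,\ \s P^i_j,\s Q^i_j\quad(i=0,1;\ j=1,2)&\text{slots}\\
18&\s B:=\s K_{18}&\text{bonds}\\
19,20&\s C_0:=\s K_{19},\ \s C_1:=\s K_{20}&\text{configurations}\\
21,22&\s E_0:=\s K_{21},\ \s E_1:=\s K_{22}&\text{steps}\\
23,24&\s T:=\s K_{23},\ \s D:=\s K_{24}&\\
\hline
\end{array}
\]
The eleven \emph{slot formulas} in the third row are $\s K_7,\dots,\s K_{17}$ in some fixed order. We write $\ell(x)$ for the set of rungs above $x$. A point is \emph{active} if there is a $\s T$-point and every $\s T$-point sees it.

\subsection{The system $\Lambda_1$}

Call a pair $(X,Y)$ \emph{functional} in the following cases:
\begin{itemize}
\item $X=\s K_{25}$ and $Y\in\{\s K_2,\s K_3,\s K_4,\s K_{25}\}$;
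\item $X\in\{\s C_0,\s C_1,\s E_0,\s E_1\}$ and $Y$ is a slot formula;
\item $X$ is $\s B$ or a slot formula, and $Y=\s N$.
\end{itemize}
For $h=0,1,2$ let $\exists_h\chi:=\lr{\s I_h}\lr{\s N}\lr{\s L}\chi$, and let $\mathit{Cell}:=(\s E_0\lor\s E_1)\land\bigwedge_{h\le2}\lr{\s I_h}\dd\s N$.

\begin{definition}[System $\Lambda_1$]
$\Lambda_1$ is $\Grz$ plus the axioms $\Top\to\chi$, where $\chi$ is one of the following finitely many formulas.
\[
\begin{array}{ll}
\text{A0}&\bd\dd\bigvee_i m_i\\[2pt]
\text{A1}&[X]\big(\lr Yp\land\lr Yp'\to\dd(p\land p')\big),\quad(X,Y)\text{ functional}\\[2pt]
\text{A2}&\bigwedge_{i=0}^{n}\lr Yp_i\to\bigvee_{i\ne j}\dd(p_i\land\dd p_j),\quad (Y,n)=(\s L,2),(\s T,1),(\s D,1)\\[2pt]
\text{A3a}&[\mathit{Cell}](\exists_hp\to\exists_{h+1}p),\quad h=0,1\\[2pt]
\text{A3b}&[\mathit{Cell}]\big(\exists_0p\land\exists_0p'\to\exists_2(\dd p\land\dd p')\big)\\[2pt]
\text{A3c}&[\mathit{Cell}]\big(\exists_2(p\land\lr{\s L}p')\to\exists_1p\lor\exists_0p'\lor\dd(p\land p')\big)\\[2pt]
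\text{A3d}&[\mathit{Cell}]\big(\exists_2p\land\exists_2p'\to\exists_1p\lor\exists_1p'\lor\dd(p\land p')\big)\\[2pt]
\text{A4}&\dd\s T\land[\s T]\lr{\s C_i}p\to\lr{\s T}\lr{\s E_i}\dd p,\quad i=0,1\\[2pt]
\text{A5}&\dd\s T\land[\s T]\lr{\s N}(p\land\lr{\s L}p'\land\lr{\s L}p'')\to\lr{\s D}\big(\dd p\land[\s N](\dd p'\land\dd p'')\big)
\end{array}
\]
\end{definition}

On a cone with $25$ final points, A1--A5 are meant to express the following conditions.
\begin{itemize}
\item[C1] If $(X,Y)$ is functional, each $X$-point sees at most one $Y$-point.
\item[C2] Among any three rungs, two are comparable. Any two $\s T$-points are comparable, and so are any two $\s D$-points.
\item[C3] Suppose that for each $h\le2$ a step $e$ sees an $\s I_h$-point which sees a number $x_h$. We then call $e$ a \emph{cell}, with sets $U_h=\ell(x_h)$. For every cell:
\begin{itemize}
\item[(a)] $U_0\subseteq U_1\subseteq U_2$;
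\item[(b)] for all $a,b\in U_0$, some $c\in U_2$ sees both $a$ and $b$;
\item[(c)] if $c\in U_2\setminus U_1$, then $\ell(c)\setminus\{c\}\subseteq U_0$;
\item[(d)] $U_2\setminus U_1$ has at most one element.
\end{itemize}
\item[C4] For each active $\s C_i$-point $u$ there are a $\s T$-point $t$ and an $\s E_i$-point $e$ with $t\le e\le u$.
\item[C5] For each active number $x$ and all $a,b\in\ell(x)$, there is a $\s D$-point $d\le x$ such that every number above $d$ sees $a$ and $b$.
\end{itemize}
Given C1, the numbers $x_h$ in C3 are determined by $e$, and $\exists_h\chi$ says at $e$ that some member of $U_h$ satisfies $\chi$.

\begin{proposition}\label{prop.corr}\
\begin{enumerate}
\item A standard cone validating $\Lambda_1$ has at most $25$ final points. If it has exactly $25$, it satisfies C1--C5.
\item Let $\F$ be a cone validating $\Grz$ in which every point sees a final point. Then $\F$ validates $\Lambda_1$ if it has fewer than $25$ final points. It also does so if it has exactly $25$, satisfies C1--C5, and has finitely many $\s T$-points.
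\end{enumerate}
\end{proposition}

\begin{proof}
Fix values of the $m_i$ making $\Top$ true at the root. Each of A1--A5 asserts an implication $\alpha\to\beta$ at certain points, where $\alpha$ and $\beta$ are positive in the remaining variables. By inspection, C1--C5 say exactly that these implications hold when those variables denote singletons.

For item 1, Lemma~\ref{lem.kinds} gives the bound and the values of the $m_i$. In a Kripke frame singletons are admissible, and we are done. In a descriptive frame, suppose $\alpha$ is true for some singletons. Then $\alpha$, and hence $\beta$, is true for all their admissible supersets. By Fact~\ref{fact}(5), $\beta$ is true for the singletons.

For item 2, $\Top$ is unsatisfiable if there are fewer than $25$ final points. Otherwise, by Lemma~\ref{lem.kinds} and C1, it can be true only at the root, and then A0 holds. Suppose some $\alpha$ is true under a valuation. Each remaining variable occurs once in $\alpha$, so by choosing witnesses for the diamonds we can shrink the values to singletons and keep $\alpha$ true. For A4 and A5 we choose the witnesses above a $\s T$-point seen by all $\s T$-points, which exists by C2 and finiteness. Then $\beta$ is true for these singletons, and by positivity it is true under the original valuation.
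\end{proof}

\section{The finite model property}\label{sec.fmp}

We select finitely many points and provide them once with the witnesses required by C4 and C5. Then we add a copy of the top $\s T$-point that sees none of the new numbers and configurations. These are therefore not active, and need no witnesses of their own.

\begin{lemma}\label{lem.fin}
Let $\F$ be a descriptive cone validating $\Lambda_1$, and let $\Sigma$ be a family of at most $k$ admissible sets, $k\ge1$. There are a partially ordered cone $\lr{W,\sqsubseteq}$ validating $\Lambda_1$, with at most $200(k+1)^{3k}$ points, and a map $\pi$ from $W$ to $\F$ sending root to root, such that:
\begin{itemize}
\item[(i)] $w\sqsubseteq v$ implies $\pi(w)\le\pi(v)$;
\item[(ii)] if $A\in\Sigma$ and $\pi(w)$ sees a point of $A$, then $\pi(v)\in A$ for some $v\sqsupseteq w$;
\item[(iii)] $\pi$ preserves kinds.
\end{itemize}
\end{lemma}

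\begin{proof}
Whenever $A\in\Sigma$ and $x$ sees a point of $A$, choose a last point $f_A(x)$ of $A$ above $x$. Let $\mathrm{cl}(Z)$ be the closure of $Z$ under these partial functions. If $z$ is a last point of $A$, then $f_A(z)=z$, and $f_A$ is undefined at all other points above $z$. So in a sequence of applications each of which changes the point, no $f_A$ is used twice. Hence $|\mathrm{cl}(Z)|\le(k+1)^k|Z|$.

We first treat the case in which $\F$ has $25$ final points, so that C1--C5 hold and the points of each kind form an admissible set.

\medskip
\emph{The points.} Each $\ell(x)$ is closed. By Fact~\ref{fact}(4) and C2, if it is nonempty then it contains points $a,b$ such that each of its members is above $a$ or $b$. Applying C3(b) and C5 to such points, we obtain:
\begin{itemize}
\item for each cell $e$ with $U_0\neq\emptyset$, a point $c_e\in U_2$ that sees all of $U_0$;
\item for each active number $x$ with $\ell(x)\ne\emptyset$, a $\s D$-point $d_x\le x$ such that every number above $d_x$ sees all of $\ell(x)$.
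\end{itemize}
If there are $\s T$-points, let $y$ be a last one. By C2 every $\s T$-point sees $y$, so the active points are those above $y$. If there are none, omit $y$ and its copy below. Define:
\begin{itemize}
\item $Z_0$ is the closure of the set consisting of $r$, $y$ and the final points.
\item $Z_1$ is the closure of $Z_0$ together with a pair $t,e$ as in C4 for each active configuration in $Z_0$, and the points $d_x$ for $x\in Z_0$.
\item $Z_2$ is the closure of $Z_1$ together with the points $c_e$ for $e\in Z_1$.
\end{itemize}
The points of $Z_2\setminus Z_1$ have kind at most $5$, so every cell in $Z_2$ is already in $Z_1$. Let $W=Z_2\cup\{y^*\}$, where $y^*$ is new. Put $\pi(y^*)=y$, and let $\pi$ be the identity on $Z_2$. Then $|W|\le27\cdot3\cdot2\cdot(k+1)^{3k}+1$.

\medskip
\emph{The order.} Give each $w\in W$ a \emph{level}:
\[
\mathrm{lev}(w)=\begin{cases}
0&\text{if $w\in Z_2$ has kind at least }23,\\
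1&\text{if $w\in Z_2\setminus Z_0$ has one of the kinds }6,\dots,22,\\
2&\text{if $w=y^*$, or $w\in Z_0$ has one of the kinds }6,\dots,22,\\
3&\text{if $w\in Z_2$ has kind at most }5.
\end{cases}
\]
Let $w\preceq v$ iff $\pi(w)\le\pi(v)$ and $\mathrm{lev}(w)\le\mathrm{lev}(v)$. This is a preorder. Obtain the partial order $\sqsubseteq$ from it by ordering each $\preceq$-cluster linearly, with $r$ first in its cluster. Then $r$ is the root, and (i) holds. The relations $\preceq$ and $\sqsubseteq$ agree on points from different clusters, in particular on points whose images have different kinds.

For (ii), let $z=f_A(\pi(w))$. If $w=y^*$ and $z=y$, take $v=y^*$. Otherwise take $v=z$. We claim that $\mathrm{lev}(w)\le\mathrm{lev}(z)$. If $w$ has level $0$, $1$ or $3$, this holds because kinds do not increase. If $w$ has level $2$, then $z\in Z_0$, and $z$ has kind at most $22$; for $w=y^*$ we use here that $y$ is a last $\s T$-point. So $w\preceq z$. As $z$ is alone in its $\preceq$-cluster, $w\sqsubseteq z$.

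For a final point $o$ of $\F$ we have $w\sqsubseteq o$ iff $\pi(w)\le o$. Every $w$ thus sees such a point. So $W$ and $\F$ have the same final points, and (iii) holds.

\medskip
\emph{The conditions.} C1 holds in $W$ by (i) and (iii), since $\pi$ is injective outside kind $23$. C2 holds because all rungs have the same level, all $\s D$-points have the same level, and so do all $\s T$-points other than $y^*$, which is above the others.

For C3, the rungs that a number $x$ sees in $W$ form the set $\ell(x)\cap W$. So a cell $e$ of $W$ is a cell of $\F$, and its sets in $W$ are the $U_h\cap W$. Clauses (a), (c) and (d) are inherited. If $U_0\ne\emptyset$, the $\sqsubseteq$-least point of the $\preceq$-cluster of $c_e$ lies in $U_2\cap W$ and sees all of $U_0\cap W$. This gives (b).

Finally, a number or configuration that is active in $W$ is seen by $y^*$. So it has level $2$, lies in $Z_0$, and is active in $\F$. Its witnesses were therefore selected. For a configuration $u$, the points $t,e,u$ have levels $0$, at most $2$, and $2$, so $t\sqsubseteq e\sqsubseteq u$. This gives C4. For a number $x$ with $\ell(x)\neq\emptyset$ we have $d_x\sqsubseteq x$, and every number above $d_x$ in $W$ sees all of $\ell(x)\cap W$. This gives C5. By Proposition~\ref{prop.corr}, $W$ validates $\Lambda_1$.

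\medskip
If $\F$ has fewer than $25$ final points, let $W$ be the closure of the set consisting of $r$ and the final points. Let $\pi$ be the identity, give all points the same level, and define $\sqsubseteq$ as before. Then (i)--(iii) hold by the same arguments, and Proposition~\ref{prop.corr} applies.
\end{proof}

\begin{theorem}\label{thm.fmp}
$\Lambda_1$ has the finite model property and is decidable. Every normal modal logic between $\mathbf K\oplus\Lambda_1$ and $\GL\oplus\Lambda_1$ is a companion of $\Lambda_1$.
\end{theorem}

\begin{proof}
Let $\psi$ be $\Lambda_1$-consistent, and write it with Boolean connectives and $\dd$. It is true at the root of a descriptive cone validating $\Lambda_1$, under some valuation $V$. Apply Lemma~\ref{lem.fin} to the truth sets of those $\chi$ for which $\dd\chi$ is a subformula of $\psi$. Give $W$ the valuation $p\mapsto\pi^{-1}(V(p))$. By induction, using (i) and (ii), a subformula of $\psi$ is true at $w$ iff it is true at $\pi(w)$. So $\psi$ is true at the root of $W$. Decidability follows from the bound on $|W|$, since there are finitely many axioms.

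Deleting the loops of $W$ gives a finite strict order that validates $\GL\oplus\Lambda_1$ and still satisfies $\psi$. Hence $(\GL\oplus\Lambda_1)\cap\SNCL=\Lambda_1$, and the last claim follows.
\end{proof}

\section{Companions: minimal systems}\label{sec.min}

\subsection{Machines and formulas}

A \emph{machine} $M$ has two counters and finitely many states, among them an initial state $q_0$ and a halting state $q_{\mathrm h}$. Each state $q\ne q_{\mathrm h}$ has one instruction, of one of two forms:
\begin{itemize}
\item $\mathrm{inc}(j,q')$: add $1$ to counter $j$ and go to $q'$;
\item $\mathrm{test}(j,q',q'')$: if counter $j$ is $0$ go to $q'$, and otherwise subtract $1$ from it and go to $q''$.
\end{itemize}
The \emph{run} of $M$ is the resulting sequence of quadruples $(i,q,v_1,v_2)$, starting with $(0,q_0,0,0)$. Here $i$ is the parity of the time, and $v_1,v_2$ are the counter values.

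Let $\mathit{Halt}$ be the set of halting machines. Let $\mathit{Loop}$ be the set of machines whose run is infinite and has bounded counters, that is, whose run repeats a quadruple. Both sets are recursively enumerable (r.e.), and no decidable set separates them. Indeed, take two disjoint, recursively inseparable r.e.\ sets. By Minsky's simulation \cite{Minsky}, we can compute from $n$ a machine that halts if $n$ is in the first set, and ends up adding and subtracting $1$ forever if $n$ is in the second. In particular, the complement of $\mathit{Loop}$ is not r.e.

We use the states of $M$ as propositional variables. For slot formulas $X,Y$, put
\begin{align*}
X\sim Y&:=\lr{\s B}(\lr X\dd\s N\land\lr Y\dd\s N),\\
\mathit{keep}_j&:=(\s P^0_j\sim\s P^1_j)\land(\s Q^0_j\sim\s Q^1_j),\\
\mathit{up}^i_j&:=(\s P^i_j\sim\s I_0)\land(\s Q^i_j\sim\s I_1)\land(\s P^{1-i}_j\sim\s I_1)\land(\s Q^{1-i}_j\sim\s I_2),\\
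\mathit{conf}_i(q)&:=\s C_i\land q\land\textstyle\bigwedge_j(\lr{\s P^i_j}\dd\s N\land\lr{\s Q^i_j}\dd\s N),\\
\mathit{pos}^i_j&:=\lr{\s Q^i_j}\lr{\s N}\dd\s K_5,\\
\zeta&:=\dd\s K_2\land\dd\s K_3\land\neg\dd\s K_5,\\
\mathit{zero}_j&:=\lr{\s P^0_j}\lr{\s N}(\zeta\land\neg\dd\s K_4)\land\lr{\s Q^0_j}\lr{\s N}(\zeta\land\dd\s K_4).
\end{align*}
Intuitively, $X\sim Y$ says that two slots hold the same number. The formula $\mathit{up}^i_j$ says that counter $j$ is greater by one in the configuration of parity $1-i$ than in that of parity $i$.

\begin{definition}[The formulas $\psi_M$ and $\phi_M$]
The $\SNCL$-formula $\psi_M$ is the conjunction of the following, for $i=0,1$.
\begin{itemize}
\item[M1] $\Top\land[\s K_3]\neg\dd\s K_2\land[\s K_4](\dd\s K_2\land\neg\dd\s K_3)\land\bd\neg q_{\mathrm h}$.
\item[M2] $\lr{\s T}\dd(\mathit{conf}_0(q_0)\land\mathit{zero}_1\land\mathit{zero}_2)$.
\item[M3] For each $q$ with instruction $\mathrm{inc}(j,q')$:
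$$[\s E_i]\big(\lr{\s C_i}q\to\dd\mathit{conf}_{1-i}(q')\land\mathit{up}^i_j\land\mathit{keep}_{3-j}\big).$$
\item[M4] For each $q$ with instruction $\mathrm{test}(j,q',q'')$:
$$[\s E_i]\big(\lr{\s C_i}(q\land\neg\mathit{pos}^i_j)\to\dd\mathit{conf}_{1-i}(q')\land\mathit{keep}_1\land\mathit{keep}_2\big),$$
$$[\s E_i]\big(\lr{\s C_i}(q\land\mathit{pos}^i_j)\to\dd\mathit{conf}_{1-i}(q'')\land\mathit{up}^{1-i}_j\land\mathit{keep}_{3-j}\big).$$
\end{itemize}
The $\ML$-formula $\phi_M$ is $\psi_M\land[\s T]\Box\neg\s T$.
\end{definition}

Necessity is needed only in the last conjunct, which does not depend on $M$.

\subsection{From models to runs}

Consider a cone with $25$ final points that satisfies C1--C5. A \emph{ladder} is a sequence $a_0,\dots,a_n$ of distinct rungs, $n\ge2$, such that $a_0,a_1,a_2$ have kinds $2,3,4$ and
$$a_i\le a_j\iff i=j\text{ or }i\ge j+2.$$
A pair of sets $(U,U')$ \emph{represents} $v\in\mathbb N$ if $U=\{a_0,\dots,a_{v+1}\}$ and $U'=U\cup\{a_{v+2}\}$ for some ladder $a_0,\dots,a_{v+2}$. By C1, the rungs $a_3,a_4,\dots$ of a ladder have kind $5$. So $v>0$ iff $U'$ contains a point of kind $5$.

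\begin{lemma}\label{lem.succ}
For every cell, $(U_0,U_1)$ represents $v$ iff $(U_1,U_2)$ represents $v+1$.
\end{lemma}

\begin{proof}
Let $n=v+2$. Observe that no member of a ladder sees both of its last two members.

Suppose $a_0,\dots,a_n$ witnesses that $(U_0,U_1)$ represents $v$. By (b), some $c\in U_2$ sees $a_{n-1}$ and $a_{n-2}$, and hence all of $U_0$. No member of $U_1$ sees both these points. So $c\notin U_1$, and $U_2=U_1\cup\{c\}$ by (a) and (d). By (c), $c$ does not see $a_n$. No $a_i$ sees $c$, because every rung above a member of $U_1$ is in $U_1$. Thus $a_0,\dots,a_n,c$ is a ladder, as required.

Conversely, suppose $a_0,\dots,a_{n+1}$ witnesses that $(U_1,U_2)$ represents $v+1$. By (c) applied to $a_{n+1}$, and by (a), we have $\{a_0,\dots,a_{n-1}\}\subseteq U_0\subseteq U_1$. No member of $U_2$ sees both $a_{n-1}$ and $a_n$, so $a_n\notin U_0$ by (b).
\end{proof}

\begin{proposition}\label{prop.sound}
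Suppose $\phi_M$ is satisfiable at the root of a standard cone $\F$ validating $\Lambda_1$. Then $M\notin\mathit{Halt}$. If $\F$ is a Kripke frame, then $M\in\mathit{Loop}$.
\end{proposition}

\begin{proof}
Since $\Top$ is true, $\F$ has $25$ final points, the $\s K_n$ define the kinds, and C1--C5 hold. There is a $\s T$-point $y$ by M2. Of two distinct $\s T$-points, one would be an $R$-successor of the other by C2, contrary to $[\s T]\Box\neg\s T$. So $y$ is the only $\s T$-point, and every point above it is active.

Say that $u$ \emph{encodes} $(i,q,v_1,v_2)$ if it satisfies $\mathit{conf}_i(q)$ and, for each $j$, the pair $(\ell(x),\ell(x'))$ represents $v_j$. Here $x$ and $x'$ are the numbers seen by the $\s P^i_j$-point and the $\s Q^i_j$-point above $u$; they are unique by C1. We show by induction that every quadruple in the run is encoded by an active point.

By M2 and C1 there is exactly one point of each of the kinds $2,3,4$. They form a ladder, by M1 and because kinds do not increase. So the configuration given by M2 encodes $(0,q_0,0,0)$.

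Suppose an active $u$ encodes $(i,q,v_1,v_2)$. By M1, $q\ne q_{\mathrm h}$. By C4 there is an $\s E_i$-point $e$ with $y\le e\le u$. The formula $\mathit{pos}^i_j$ is true at $u$ iff $v_j>0$. So the consequent in M3 or M4 that corresponds to the next move of $M$ is true at $e$. It gives a point $u'\ge e$ that satisfies $\mathit{conf}_{1-i}$ of the next state, and $u'$ is active.

By C1, $e$ sees at most one slot of each kind, and a bond sees at most one number. Hence, if $X\sim Y$ is true at $e$, the $X$-point and the $Y$-point above $e$ see the same number. So $\mathit{keep}_j$ leaves counter $j$ unchanged. Each $\mathit{up}$ formula makes $e$ a cell, and by Lemma~\ref{lem.succ}, $\mathit{up}^i_j$ adds one to counter $j$ and $\mathit{up}^{1-i}_j$ subtracts one from it when it is positive. Thus $u'$ encodes the next quadruple. This completes the induction, and shows that $q_{\mathrm h}$ is never reached.

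Now suppose the counters are unbounded. Then there are active numbers $x_0,x_1,\dots$ such that the sets $\ell(x_n)$ are ladders of strictly increasing length. Apply C5 to $x_n$ and the last two rungs of its ladder. We get a $\s D$-point $d_n\le x_n$ such that every number above $d_n$ sees all of $\ell(x_n)$. Then $d_{n+1}$ does not see $x_n$, so it does not see $d_n$. By C2, $d_0,d_1,\dots$ is an infinite strictly ascending chain. By Fact~\ref{fact}(2), $\F$ is not a Kripke frame.
\end{proof}

\subsection{From runs to models}

Let $M\notin\mathit{Halt}$. Let $H\le\omega$ satisfy $v+2<H$ for every counter value $v$ in the run. Below, $n$ and $m$ range over the natural numbers less than $H$, and $X,Y$ over slot formulas. Further, $\rho=(i,q,v_1,v_2)$ ranges over the set of quadruples occurring in the run, and $\rho'$ is the quadruple following $\rho$.

\begin{definition}[The frame $\F_{M,H}$]
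The points and arrows are as follows.
\[
\begin{array}{|l|l|l|}
\hline
\text{Point}&\text{Intended kind}&\text{Arrows to}\\
\hline
o_1,\dots,o_{25}&1&\\
a_n&\min(n+2,5)&a_m\ (m\le n-2)\\
x_n&\s N&a_0,\dots,a_n\\
(X,n)&X&x_n\\
(X,Y,n)&\s B&(X,n),\ (Y,n)\\
u_\rho&\s C_i&(\s P^i_j,v_j+1),\ (\s Q^i_j,v_j+2)\quad(j=1,2)\\
e_\rho&\s E_i&u_\rho,\ u_{\rho'},\text{ and the bonds described below}\\
y&\s T&\text{every }e_\rho\\
d_n&\s D&x_m\ (m\ge n),\ d_m\ (m>n)\\
r&25&\text{all other points}\\
\hline
\end{array}
\]
Take the consequent in M3 or M4 that corresponds to the move from $\rho$ to $\rho'$. For each of its conjuncts $X\sim Y$, there is a unique $n$ such that $u_\rho$ or $u_{\rho'}$ has an arrow to $(X,n)$. We give $e_\rho$ an arrow to $(X,Y,n)$.

If $H=\omega$, we add a number $x_\omega$ with arrows to all rungs, and $\s D$-points $d'_n$ with arrows to $x_\omega$ and to $d'_m$ for $m<n$. Every $d_m$ has an arrow to every $d'_n$.

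Finally, each point of intended kind $\kappa\ge2$ has arrows to $o_1,\dots,o_\kappa$. The relation $R$ is the transitive closure of the arrows. If $H$ is finite, every set is admissible. If $H=\omega$, a set $A$ is admissible iff
\begin{itemize}
\item $A$ contains finitely many or cofinitely many of the $\s D$-points, and
\item for all but finitely many $n$, $x_n\in A$ iff $x_\omega\in A$.
\end{itemize}
\end{definition}

Intended kinds do not increase along arrows, so they are the actual kinds. The relation $R$ is a strict partial order. If $H$ is finite, then so is the frame; it has $135H+c_M$ points, where $c_M$ does not depend on $H$.

\begin{proposition}\label{prop.model}
$\F_{M,H}$ is a general frame that validates $\GL\oplus\Lambda_1$, and $\phi_M$ is satisfiable at its root.
\end{proposition}

\begin{proof}
For finite $H$ the frame is a finite strict order, so it validates $\GL$. Let $H=\omega$. The admissible sets form a Boolean algebra. Let $A$ be admissible, and let $\Diamond A$ be the set of points with an $R$-successor in $A$. The sets of $R$-successors of the $x_n$ increase with $n$, and their union is that of $x_\omega$. So $\Diamond A$ satisfies the second requirement.

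If some $d'_n$ is in $\Diamond A$, then cofinitely many $\s D$-points are. Otherwise $A$ contains no $d'_n$, no rung, and none of $x_\omega,o_1,\dots,o_{24}$. It then contains only finitely many $d_n$ and $x_n$, so only finitely many $\s D$-points are in $\Diamond A$. Hence $\Diamond A$ is admissible.

For the validity of $\GL$, it suffices that every $z\in A$ sees a maximal point of $A$. If this failed, there would be an infinite $R$-chain in $A$ starting at $z$. Any infinite $R$-chain eventually consists of points $d_n$. So $A$ would contain cofinitely many $\s D$-points, and hence some $d'_n$, which is above $z$. No infinite $R$-chain starts at $d'_n$, so $d'_n$ sees a maximal point of $A$, a contradiction.

Next we check C1--C5 for any $H$. The only part of C1 that needs comment concerns steps. Suppose the move changes a counter between $v$ and $v+1$, in either direction. Then the bonds of $e_\rho$ lead only to slots of $u_\rho$ and $u_{\rho'}$ and to the three slots $(\s I_h,v+1+h)$. If no counter changes, they lead only to slots of $u_\rho$ and $u_{\rho'}$. So C1 holds. The sets of a cell are thus $U_h=\{a_0,\dots,a_{v+1+h}\}$, and they satisfy C3. C2 is immediate. C4 is witnessed by $y\le e_\rho\le u_\rho$. C5 is witnessed for $x_n$ by $d_n$, and $x_\omega$ is not active. By Proposition~\ref{prop.corr}, the frame validates $\Lambda_1$.

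Make $m_i$ true only at $o_i$, and make each state $q$ true exactly at the points $u_\rho$ whose state is $q$. This valuation is admissible, and M1 and M2 hold at $r$. An $\s E_i$-point $e_\rho$ sees just one $\s C_i$-point, namely $u_\rho$. So the only antecedent for $\s E_i$ in M3 and M4 that is true at $e_\rho$ is the one for the move from $\rho$. Its consequent is true by construction. Lastly, $y$ is irreflexive and is the only $\s T$-point, so $[\s T]\Box\neg\s T$ holds.
\end{proof}

\begin{theorem}\label{thm.min}\
\begin{enumerate}
\item Every normal modal logic $\Lg$ with $\mathbf K\oplus\Lambda_1\subseteq\Lg\subseteq\GL\oplus\Lambda_1$ is undecidable and Kripke incomplete.
\item Let $\mathbb F$ be a class of Kripke frames validating $\Lambda_1$ that contains all finite strict orders validating $\Lambda_1$. The $\SNCL$-formulas valid on $\mathbb F$ form the decidable logic $\Lambda_1$, but the set of $\ML$-formulas valid on $\mathbb F$ is not r.e.
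\end{enumerate}
\end{theorem}

\begin{proof}
If $M$ halts, then $\neg\phi_M\in\mathbf K\oplus\Lambda_1$ by Fact~\ref{fact}(1) and Proposition~\ref{prop.sound}. If it does not, then $\neg\phi_M\notin\GL\oplus\Lambda_1$ by Proposition~\ref{prop.model} with $H=\omega$. So $\neg\phi_M\in\Lg$ iff $M\in\mathit{Halt}$, and $\Lg$ is undecidable.

Let $M$ increase a counter forever. Then $\neg\phi_M\notin\Lg$. But $\neg\phi_M$ is valid on every Kripke frame for $\Lg$, by Proposition~\ref{prop.sound} applied to its point-generated subframes. So $\Lg$ is incomplete.

The first claim of item 2 follows from the proof of Theorem~\ref{thm.fmp}. By Proposition~\ref{prop.sound}, and Proposition~\ref{prop.model} with finite $H$, the formula $\neg\phi_M$ is valid on $\mathbb F$ iff $M\notin\mathit{Loop}$. This proves the second claim.
\end{proof}

Item 1 covers the finitely axiomatized logics $\mathbf K\oplus\Lambda_1$, $\mathbf{K4}\oplus\Lambda_1$ and $\GL\oplus\Lambda_1$. Item 2 covers the class of all frames of $\Lambda_1$, which is defined by a single $\SNCL$-formula.

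\section{Companions: extensions}\label{sec.ext}

\subsection{A logic with no decidable companion above $\GL$}

One might hope to escape Theorem~\ref{thm.min} by choosing a stronger companion. There is a trivial way to do so: $\mathbf{KT}\oplus\Lambda$ is just $\Lambda$ in another notation. We now show that there may be no way if loops are excluded.

Put $\lambda_0:=\s K_2$, $\lambda_1:=\s K_3$, $\lambda_2:=\s K_4$, and
$$\lambda_n:=\s K_5\land\dd\lambda_{n-2}\land\dd\lambda_{n-3}\land\neg\dd\lambda_{n-1}\qquad(n\ge3).$$
For $n\ge4$ let $\mathit{len}_n:=\dd\lambda_{n-1}\land\neg\dd\lambda_n$. A cone \emph{has length $n$} if it has $25$ final points and $\mathit{len}_n$ is true at its root when the formulas $\s K_j$ denote the kinds. A cone need not have a unique length.

\begin{lemma}\label{lem.len}
A partially ordered cone of length $n$ has at least $(n-3)/2$ points. For finite $H\ge4$, the cone $\F_{M,H}$ has length $n$ iff $n=H$.
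\end{lemma}

\begin{proof}
For $j\ge5$, a point satisfying $\lambda_j$ sees a point satisfying $\lambda_{j-2}$. The two points differ, since they disagree on $\dd\lambda_{j-3}$. Starting from $j=n-1$, we obtain a strictly ascending chain of the required size.

In $\F_{M,H}$, the rungs that see both $a_{j-2}$ and $a_{j-3}$ are the $a_m$ with $m\ge j$. Among them only $a_j$ fails to see $a_{j-1}$. So, by induction, $\lambda_j$ is true exactly at $a_j$ if $j<H$, and nowhere if $j\ge H$.
\end{proof}

\begin{definition}[System $\Lambda_2$]
Let $n_0=4$ and $n_{i+1}=2^{2^{n_i}}$. The logic $\Lambda_2$ is $\Lambda_1$ plus the following axioms, for each $n\in\{n_0,n_1,\dots\}$:
\begin{gather*}
\Top\land\mathit{len}_n\land\bigwedge_{j=0}^{n^2}\dd p_j\to\bigvee_{j<j'}\dd(p_j\land p_{j'}),\\
\Top\land\mathit{len}_n\land\lr{\s T}p\land\lr{\s T}p'\to\dd(p\land p').
\end{gather*}
\end{definition}

Distinct points of a standard cone are separated by admissible sets. So a standard cone validating $\Lambda_1$ validates $\Lambda_2$ iff it satisfies:
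\begin{itemize}
\item[C6] If the cone has length $n_i$, then it has at most $n_i^2$ points and at most one $\s T$-point.
\end{itemize}

\begin{proposition}\label{prop.fmp2}
$\Lambda_2$ has the finite model property and is decidable, and $\GL\oplus\Lambda_2$ is a companion of it.
\end{proposition}

\begin{proof}
Let $\psi$ be true at the root of a descriptive cone $\F$ validating $\Lambda_2$. If $\F$ has some length $n_i$, it is finite by C6. If it has fewer than $25$ final points, then so does the cone $W$ in the proof of Theorem~\ref{thm.fmp}, and C6 holds there trivially.

In the remaining case, take the family of truth sets used for $\psi$ in that proof. Add the sets defined by $\lambda_0,\dots,\lambda_{n_i}$ when the formulas $\s K_j$ denote the kinds. Choose $i$ so large that the resulting family has fewer than $2n_i$ members and
$$200(2n_i)^{6n_i}<(n_{i+1}-3)/2.$$
Lemma~\ref{lem.fin} gives a finite cone $W$ that validates $\Lambda_1$ and satisfies $\psi$. By (i)--(iii) and induction on $j\le n_i$, the formulas $\lambda_j$ and $\dd\lambda_j$ are true at $w$ iff they are true at $\pi(w)$. So $W$, like $\F$, has none of the lengths $n_0,\dots,n_i$. By Lemma~\ref{lem.len} it is too small to have any of the lengths $n_{i+1},n_{i+2},\dots$. Hence it satisfies C6.

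This proves the finite model property. The axioms of $\Lambda_2$ can be listed effectively. So can its finite partially ordered cones, because by Lemma~\ref{lem.len} only finitely many instances of C6 need to be checked for each. Thus both $\Lambda_2$ and its complement are r.e. The last claim follows by deleting loops, as in Theorem~\ref{thm.fmp}.
\end{proof}

\begin{theorem}\label{thm.all}
Let $\Lg$ be a companion of $\Lambda_2$ all of whose finite Kripke frames are irreflexive; for instance, any companion containing $\GL$. Then $\Lg$ is undecidable. If $\Lg$ is r.e., it is Kripke incomplete.
\end{theorem}

\begin{proof}
If $M\in\mathit{Halt}$, then $\neg\phi_M\in\mathbf K\oplus\Lambda_1\subseteq\Lg$.

Let $M\in\mathit{Loop}$. Choose $H=n_i$ so large that $\F_{M,H}$ is defined and $135H+c_M\le H^2$. By Lemma~\ref{lem.len} this cone satisfies C6. Together with Proposition~\ref{prop.model}, this shows that the $\SNCL$-formula $\psi_M\land\mathit{len}_H$ is $\Lambda_2$-consistent. Since $\Lg$ is a companion, the formula is $\Lg$-consistent. So it is true at the root of a descriptive cone validating $\Lg$.

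By C6 that cone is finite and has at most one $\s T$-point. Being finite, it is a Kripke frame for $\Lg$, and so it is irreflexive. Hence $[\s T]\Box\neg\s T$ is true at its root, and $\neg\phi_M\notin\Lg$.

The set $\{M\mid\neg\phi_M\in\Lg\}$ therefore separates $\mathit{Halt}$ from $\mathit{Loop}$, and $\Lg$ is undecidable. If $\Lg$ is Kripke complete, then by Proposition~\ref{prop.sound} this set is exactly the complement of $\mathit{Loop}$, so $\Lg$ is not r.e.
\end{proof}

\subsection{Intuitionistic provability logic}

The logic $\KM$ extends intuitionistic logic by a modality $\bigcirc$ with the axioms
$$p\to\bigcirc p,\qquad(\bigcirc p\to p)\to p,\qquad\bigcirc p\to(p'\lor(p'\to p)).$$
Its Kripke frames are the partial orders without infinite ascending chains, where $\bigcirc$ quantifies over strict successors. Let $g$ be the G\"odel translation written with $\bd$, extended by $g(\bigcirc\alpha)=\Box g(\alpha)$. We use two published theorems.
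\begin{itemize}
\item \emph{Blok--Esakia} (see \cite[Ch.~9]{CZ}): the map $\mathbf J\mapsto\Grz+g(\mathbf J)$ is a lattice isomorphism from the superintuitionistic logics onto the $\sn$-logics containing $\Grz$.
\item \emph{Kuznetsov--Muravitsky} (\cite{KM}; see also \cite{BC}): the map $\mathbf H\mapsto\GL\oplus g(\mathbf H)$ is a lattice isomorphism from the extensions of $\KM$ onto the normal extensions of $\GL$.
\end{itemize}
In both cases the inverse map takes preimages under $g$. The \emph{fragment} of an extension of $\KM$ is the set of its theorems without $\bigcirc$.

\begin{corollary}\label{cor.km}
There are decidable superintuitionistic logics $\mathbf J_1$ and $\mathbf J_2$ with the finite model property such that:
\begin{enumerate}
\item $\mathbf J_1$ is finitely axiomatizable, and $\KM+\mathbf J_1$ is undecidable and Kripke incomplete;
\item every extension of $\KM$ with fragment $\mathbf J_2$ is undecidable, and every r.e.\ one is Kripke incomplete.
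\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathbf J_i$ correspond to $\Lambda_i$. It inherits decidability and the finite model property through $g$. The finitely axiomatizable logics are the compact elements of the lattices involved, so $\mathbf J_1$ is finitely axiomatizable.

Let an extension $\mathbf H$ of $\KM$ correspond to $\Lg\supseteq\GL$. For each modal formula $\phi$, compactness gives a formula $\alpha$ with $\GL\oplus\phi=\GL\oplus g(\alpha)$, and one can be found by searching through derivations. Then $\phi\in\Lg$ iff $\alpha\in\mathbf H$. So if $\mathbf H$ is decidable or r.e., the same holds for $\Lg$. If $\mathbf H$ is the logic of a class of Kripke frames, then the modal logic of their strict orders has preimage $\mathbf H$, and so equals $\Lg$. Thus Kripke completeness also passes from $\mathbf H$ to $\Lg$.

Now $\KM+\mathbf J_1$ corresponds to $\GL\oplus g(\mathbf J_1)=\GL\oplus\Lambda_1$. If $\mathbf H$ has fragment $\mathbf J_2$, then $\Lg\cap\SNCL=\Lambda_2$ by the Blok--Esakia theorem. Theorems~\ref{thm.min} and~\ref{thm.all} finish the proof.
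\end{proof}

\section{The related work}\label{sec.rel}

The essence operator $\circ\phi:=\phi\to\Box\phi$ of Marcos \cite{Marcos} is interdefinable with $\sn$, since $\sn\phi\leftrightarrow\circ\phi\land\circ\neg\phi$ and $\circ\phi\leftrightarrow(\phi\to\sn\phi)$ are valid. Our theorems therefore apply to logics of essence and accident as well. Gilbert and Venturi \cite{GV} study the transfer of completeness from normal modal logics to such logics, which is the direction opposite to ours.

Companions are the logics into which an extension of $\mathbf{KT}$ embeds faithfully under the boxdot translation. Je\v r\'abek \cite{Jerabek} identifies the least companion, and gives a condition under which there is a greatest one. Transfer to the least companion is known in special cases. The least companion of $\mathbf{K4}^\sn$ is the logic $\mathbf{wK4}$ of weakly transitive frames. It has the finite model property \cite{BEG}, as do its subframe extensions \cite{BGJ}. The closest general result is Shapirovsky's \cite{Shapirovsky}: the logic of a class of frames is locally tabular iff the logic of their reflexive closures is. Theorem~\ref{thm.min}(2) shows that the same statement fails for decidability and for recursive enumerability.

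Two earlier negative results are close to ours. First, Hampson and Kurucz \cite{HK} showed that products of linear-time logics with the difference operator can be undecidable where the products with $\mathbf{S5}$ are decidable. That is also an effect of removing loops, but it uses two interacting relations, whereas our frames have a single order. Second, Shehtman showed that Kripke completeness can be lost in passing from a superintuitionistic logic to its Grzegorczyk companion (see \cite{CZ}). That passage preserves decidability and the finite model property, so his example lacks the latter. In our examples both properties hold at the level of Grzegorczyk's logic, and are lost only when $\Box$ is added.

Several tools used above are borrowed. The selection of maximal points is due to Fine \cite{Fine85}. Our ladders are initial parts of the Rieger--Nishimura ladder. Forcing an ascending chain along a ladder goes back to Fine's incomplete extension of $\mathbf{S4}$ \cite{Fine74}. Simulating counter machines on ladders is a standard method for proving undecidability; see \cite[Ch.~16]{CZ}. What we add is the guard $[\s T]$ in A4 and A5 together with the splitting construction of Lemma~\ref{lem.fin}, and the sparse axioms of $\Lambda_2$ which carry the argument to all companions above $\GL$.

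\section{Conclusion and future work}\label{sec.con}

Strong noncontingency omits only the information carried by loops, yet putting that information back can turn a finitely axiomatized logic with the finite model property into an undecidable and Kripke incomplete one. For a suitable decidable logic, no companion above $\GL$ is decidable.

The logic $\Lambda_2$ is given by infinitely many axioms. We do not know whether a finitely axiomatizable logic can take its place. In other words, does every finitely axiomatizable extension of $\Grz$ with the finite model property have a decidable companion above $\GL$? It would also be useful to find a general condition on $\Lambda$, covering both the locally tabular and the subframe cases, under which $\mathbf K\oplus\Lambda$ keeps the finite model property. Finally, the same transfer questions can be asked for the step from ordinary noncontingency to strong noncontingency.

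\end{document}
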